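# A Short Convergence Proof for the Local Adaptive Amended Optimizer, with a Corrected Linear Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedLADA is a federated method that combines local AMSGrad steps with a global momentum correction. Sun, Shen, Sun, Ding and Tao state a non-convex convergence bound for it, with rate $O(1/\sqrt{SKT})$ under partial participation. That theorem cannot be proved as printed, because it fails on one-dimensional convex problems. It needs three corrections: a variance term, a factor for the condition number of the preconditioner, and a rescaled step-size condition. We show that each is necessary, and we give a short proof of the corrected theorem with all of its other constants unchanged. The proof writes a communication round as one preconditioned stochastic gradient step plus an error that is summable along every sample path, and then applies a single descent inequality. The resulting leading rate is tight in $S$, $K$ and $T$.

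## 1 Introduction

In federated learning, a server trains a model with $m$ clients. In each of $T$ rounds, $S$ of them take $K$ local steps. FedLADA [1] makes these steps adaptive and mixes into each one the direction of the previous global update. Its analysis must therefore deal with local momentum, global momentum, client sampling, and preconditioners that depend on the current gradients.

The proof in [1] follows these effects through the local iterations. It uses one recursion for the momentum error and two coupled recursions for the drift and the adaptive direction, joined by a constant that solves a quadratic equation. None of these recursions is needed. The local momentum restarts in every round, so it only reweights that round's gradients. The preconditioners only decrease, so freezing them during each round has a bounded total cost. What remains is stochastic gradient descent with a small bias.

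The same description shows that the printed statement is false. We therefore prove a corrected statement. The contributions are as follows.

- We give a short, self-contained convergence proof under the assumptions of [1]. It yields a simple bound and also the bound of [1] with three corrections (Theorem 3.5).
- We show by counterexamples that none of the three corrections can be omitted (Section 4).
- We determine the leading rate. The speedup in $S$ holds as claimed. The speedup in $K$ holds as long as gradient noise dominates client sampling noise, and in particular under full participation.

## 2 Related Work

**Federated Learning.** For FedAvg, client sampling is known to contribute a variance term that local steps do not reduce [2, 3, 4]. Our variance $V$ is the one in the error decomposition of Jhunjhunwala et al. [3]. Writing local momentum as a weighted sum of gradients is an idea from FedNova [5]. The global correction in FedLADA follows FedCM [6], which Cheng et al. [7] analyze for non-adaptive steps under full participation. The shifted sequence $z^t$ is taken from [1] and is standard for momentum methods [8]. Sun and Tao [9] recently restated the FedLADA rate. In the part of their appendix available to us, the reduction to that rate invokes the estimates of [1].

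**Adaptive Optimization.** Telescoping the monotone preconditioner of AMSGrad [10] is a standard device in non-convex analyses [11, 12]. Chen, Li and Li [13] show that local AMSGrad can diverge when second moments are not shared. They prove convergence under full participation for a version whose preconditioner is constant between synchronizations. Wang, Lin and Chen [14] treat server-side AMSGrad with partial participation. Our descent inequality is the usual one for biased stochastic gradients [15]. The simplification comes from combining these tools at the level of a whole round, and from removing the preconditioner error before smoothness is used.

## 3 Methodology

### 3.1 Preliminary and Notations

**Problem setup.** The objective is $F=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, with $m\ge2$ and $f_*=\inf F>-\infty$. Put $\Delta=F(x^0)-f_*$.

**Notations.** The norm $\|\cdot\|$ is Euclidean. Products $\odot$, quotients, roots, absolute values and inequalities of vectors are taken coordinatewise. The parameters are $\alpha\in(0,1]$, $\beta_1,\beta_2\in[0,1)$ and $\eta_l,\eta_g,\epsilon>0$. We write $G$ and $\epsilon$ for the constants $G_g$ and $\epsilon_v$ of [1], and set

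$$
\gamma=K\eta_g\eta_l,\qquad \lambda=\frac{1-\alpha}{\alpha},\qquad D=K\eta_l+\gamma\lambda,\qquad \rho=\frac1K\sum_{\tau=1}^K(1-\beta_1^\tau)\in[1-\beta_1,1].
$$

The effective step $\gamma$ is denoted $\eta\eta_l$ in [1].

### 3.2 FedLADA Algorithm

Start from $x^{-1}=x^0$, $g_a^0=0$ and $v^0=\epsilon^2\mathbf 1$. In round $t$, the server draws a uniformly random set $\mathcal S^t$ of $S$ clients, independently of the past. Each $i\in\mathcal S^t$ sets $x_{i,0}^t=x^t$, $m_{i,0}^t=0$ and $\hat v_{i,0}^t=v^t$. For $\tau=1,\dots,K$, it draws a stochastic gradient $g_{i,\tau}^t$ at $x_{i,\tau-1}^t$ and computes

$$
\begin{aligned}
m_{i,\tau}^t&=\beta_1m_{i,\tau-1}^t+(1-\beta_1)g_{i,\tau}^t,\\
v_{i,\tau}^t&=\beta_2v_{i,\tau-1}^t+(1-\beta_2)\,g_{i,\tau}^t\odot g_{i,\tau}^t,\\
\hat v_{i,\tau}^t&=\max(v_{i,\tau}^t,\hat v_{i,\tau-1}^t),\qquad \vartheta_{i,\tau}^t=1/\sqrt{\hat v_{i,\tau}^t},\\
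x_{i,\tau}^t&=x_{i,\tau-1}^t-\eta_l\big(\alpha\, m_{i,\tau}^t\odot\vartheta_{i,\tau}^t+(1-\alpha)g_a^t\big).
\end{aligned}
$$

The server then sets

$$
v^{t+1}=\frac1S\sum_{i\in\mathcal S^t}\hat v_{i,K}^t,\qquad x^{t+1}=x^t-\frac{\eta_g}{S}\sum_{i\in\mathcal S^t}(x^t-x_{i,K}^t),\qquad g_a^{t+1}=\frac{x^t-x^{t+1}}{\gamma}.
$$

We use $K$ local steps, as the proof in [1] does. The value $v_{i,0}^t$ is not specified there. We allow any vector in $[0,G^2]^d$ determined by earlier rounds, such as $0$ or $v^t$.

Define

$$
u^t=\frac1{SK}\sum_{i\in\mathcal S^t}\sum_{\tau=1}^Km_{i,\tau}^t\odot\vartheta_{i,\tau}^t,\qquad z^t=\frac1\alpha x^t-\frac{1-\alpha}{\alpha}x^{t-1}=x^t-\gamma\lambda g_a^t .
$$

Adding up the local steps gives

$$
g_a^{t+1}=\alpha u^t+(1-\alpha)g_a^t,\qquad z^{t+1}=x^t-\frac\gamma\alpha g_a^{t+1}=z^t-\gamma u^t. \tag{1}
$$

### 3.3 Convergence Analysis

The assumptions are those of [1].

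**Assumption 3.1** (Smoothness). Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2** (Bounded variance). Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma_l^2$.

**Assumption 3.3** (Bounded gradients). Every stochastic gradient satisfies $\|g\|_\infty\le G$.

**Assumption 3.4** (Bounded heterogeneity). For all $i$ and $x$, $\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_g$.

It follows that $\|\nabla F\|_\infty\le G$. As in [1], we take $\epsilon\le G$ and let $\sigma_u$ be a uniform bound on $\|\nabla F\|$. Set

$$
\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(z^t)\|^2,\qquad \kappa=\frac G\epsilon,\qquad V=\frac{\sigma_l^2}{SK}+\frac{m-S}{m-1}\cdot\frac{\sigma_g^2}{S}.
$$

**The published statement.** The constant $G_\vartheta\in[1/G,1/\epsilon]$ of [1] is the largest entry of the preconditioners. The initial preconditioner has entries $1/\epsilon$, so $G_\vartheta=1/\epsilon$. The main theorem of [1] assumes

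$$
\gamma\le\min\Big\{\frac1{4L},\frac{\beta_1S(m-1)(1+\mu)}{32(m-S)LG_\vartheta}\Big\},\qquad \eta_l\le\frac1{2\sqrt{2\alpha(1-\beta_1)K}\,G_\vartheta L}, \tag{2}
$$

and asserts that $\mathcal G_T\le R$, where

$$
\begin{aligned}
R={}&\frac{\Delta}{\gamma CG_\vartheta T}+\gamma\Big(\frac{2\beta_1^2G_\vartheta L\sigma_l^2}{CSK}+\frac{dG^4L}{\epsilon^4CG_\vartheta T}\Big)+\frac{dG^4}{2\epsilon^3CG_\vartheta T}\\
&+\frac{\eta_l^2L^2(C_2G_c+C_3\sigma^2)}{C}+\frac{\gamma^2\lambda^2L^2G_c}{C}.
\end{aligned}
$$

Here $\sigma^2=\sigma_l^2+\sigma_g^2+\sigma_u^2$, and

$$
\begin{aligned}
C&=\frac12\Big(1-\frac{\beta_1}{(1-\beta_1)K}\Big),& G_c&=\frac{2G^4}{\epsilon^4}+\frac{2\beta_1^2G_\vartheta^2\sigma_l^2}{SK}+4G_\vartheta^2(\sigma_g^2+\sigma_u^2),\\
C_2&=6(1-\alpha)\Big(1+\frac1a\Big)KG_\vartheta^2,& C_3&=24(1-\beta_1)KG_\vartheta^2\,\frac{\alpha(1+a)(1+1/a)}{1+a-\beta_1}.
\end{aligned}
$$

The numbers $\mu,a>0$ are constants. The appendix of [1] requires $C>0$ and $1+1/a\ge K$, and we assume both whenever $R$ appears.

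**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold and let $\gamma\le\epsilon/(2L)$.*

*(a) For every choice of the remaining parameters,*

$$
\mathcal G_T\le\kappa\Big(\frac{2\epsilon\Delta}{\rho\gamma T}+\frac{2\gamma LV}{\epsilon}+\frac{2dG(G-\epsilon)}{\rho T}+d\kappa^2L^2D^2\Big).
$$

*(b) If $\epsilon\le1$, then*

$$
\mathcal G_T\le\kappa\Big(R+\frac{5\gamma LV}{\epsilon}\Big).
$$

*When $\alpha\le1/2$, part (b) holds for every $\gamma>0$.*

The proof is in Appendix A. If $K\eta_l\le\gamma$, then $D\le\gamma/\alpha$, and substitution in part (a) gives the following rates.

**Corollary 3.6.** *If $V>0$ and $K\eta_l\le\gamma=1/\sqrt{VT}\le\epsilon/(2L)$, then*

$$
\mathcal G_T=O\Big(\sqrt{\frac VT}+\frac1T+\frac1{VT}\Big).
$$

*With the schedule of [1], $\eta_l=1/\sqrt{KT}$ and $\gamma=\sqrt{SK/T}\le\epsilon/(2L)$,*

$$
\mathcal G_T=O\Big(\frac{1+\sigma_l^2}{\sqrt{SKT}}+\frac{m-S}{m-1}\,\sigma_g^2\sqrt{\frac K{ST}}+\frac{SK}T\Big).
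$$

*The hidden constants depend only on $\Delta,L,G,\epsilon,d,\alpha,\beta_1$.*

**Remark 3.7.** The leading term $O(1/\sqrt{SKT})$ of [1] is recovered whenever $K\sigma_g^2(m-S)/(m-1)=O(1)$. The term $SK/T$ also occurs at the end of the proof in [1], where it is absorbed into $O(1/T)$.

**Remark 3.8.** The theorem needs neither the condition on $\eta_l$ nor the participation-dependent condition in (2). The hypothesis $\epsilon\le1$ serves only to match the printed $C_2$; the experiments of [1] use $\epsilon=10^{-8}$. For $\epsilon>1$, the same proof gives (b) with $\epsilon^2C_2$ in place of $C_2$.

## 4 Counterexamples

All examples have $d=L=1$. Let $H_r$ be the Huber function, with $H_r(0)=0$ and $H_r'(x)=\max\{-r,\min\{x,r\}\}$.

### 4.1 The Variance Term

Take $G=\epsilon=1$, so that $\kappa=G_\vartheta=1$. Let $m$ be even, $\sigma_l+\sigma_g\le1/4$ and $x^0=1/2$. Define

$$
F_i(x)=H_{1/2}(x)+(-1)^i\sigma_gx,
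$$

with stochastic gradient $F_i'(x)+\sigma_l\zeta$ for a uniform random sign $\zeta$. Assumptions 3.1–3.4 hold.

**Proposition 4.1.** *Suppose $\gamma\le1/2$ and $D\le1/4$. Put $\omega=\frac1T\sum_{t<T}(1-\rho\gamma)^{2t}$. On this problem,*

$$
\sqrt{\mathcal G_T}\ \ge\ \sqrt{\frac\omega4+(1-\omega)\frac{\rho\gamma V}2}-D. \tag{3}
$$

*If the step sizes vary with $T$ so that $D=o(T^{-1/4})$, with the other parameters fixed, then*

$$
\liminf_{T\to\infty}\sqrt T\,\mathcal G_T\ge\sqrt V/3. \tag{4}
$$

The proof is in Appendix A.3. To apply it, take $\beta_1>0$, $\eta_g=1$ and $\gamma$ small. Then (2) holds and $D=\gamma/\alpha$. Since $\omega\to0$ as $T\to\infty$,

$$
\liminf_{T\to\infty}\mathcal G_T\ge\frac{\rho V}{2}\gamma-O(\gamma^{3/2}),\qquad \lim_{T\to\infty}R=\frac{2\beta_1^2\sigma_l^2}{CSK}\gamma+O(\gamma^2).
$$

If $S<m$ and $\sigma_l=0<\sigma_g$, the first expression has order $\gamma$ and the second is $O(\gamma^2)$. Hence **the published inequality $\mathcal G_T\le R$ is false**, for every $\alpha$ and every admissible $\beta_1$ and $K$.

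It also fails under full participation if $\sigma_l>0$, $K\ge2$ and $\beta_1\le1/4$. In that case $\rho/2\ge C\ge5/12$, whereas $2\beta_1^2/C\le3/10$.

Inequality (4) shows that the leading rate $\sqrt{V/T}$ in Corollary 3.6 is tight. It covers every schedule with $\gamma,\eta_l=O(T^{-1/2})$, including that of [1]. For $S<m$ and $\sigma_g>0$, its right side stays bounded away from zero as $K$ grows. A leading term $O(1/\sqrt{SKT})$ is therefore impossible for these schedules.

### 4.2 The Condition Number

Let $F_i=H_1$ with exact gradients, $G=1$, $\epsilon=1/\kappa$ and $x^0=3$. Then $\Delta=5/2$ and $V=0$. Put $A=(1-\beta_2)^{-1/2}$, and take $\eta_g=1$, $\gamma\le1/A$ and $T=\lfloor1/(A\gamma)\rfloor$.

While all gradients drawn equal $1$, we have $\hat v_{i,\tau}^t\ge1-\beta_2$ for $\tau\ge1$. So $m_{i,\tau}^t\vartheta_{i,\tau}^t$, $u^t$ and $g_a^t$ lie in $[0,A]$. By induction, for $t<T$ we have $x^t,z^t\ge3-A\gamma t\ge2$, every local iterate is at least $1$, and every gradient drawn equals $1$.

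Thus $\mathcal G_T=1$, while $R\to5A/(2C\kappa)$ as $\gamma\to0$. The multiplier in Theorem 3.5(b) must therefore grow linearly in $\kappa$.

### 4.3 The Step-Size Condition

Let $\alpha=1$, $S=m$ and $F_i=H_\epsilon$ with exact gradients, where $G=\epsilon\le\rho/16$. Then $\kappa=1$, $V=0$, and every preconditioner equals $1/\epsilon$. Take $\gamma=1/4$, $K\eta_l\le\rho/16$ and $x^0=\rho/8$.

If $x^t=\pm\rho/8$, the local iterates stay within $\rho/16$ of $x^t$. All gradients in the round then equal $\pm\epsilon$, so $u^t=\pm\rho$ and $x^{t+1}=-x^t$. Hence $\mathcal G_T=\epsilon^2$ for every $T$.

Now let $T\to\infty$ and $\eta_l\to0$ with $\gamma$ fixed. Condition (2) holds and $R\to0$. So (2) is insufficient even after the other two corrections.

## 5 Discussion: Published vs. Corrected Analysis

Each correction can be traced to the appendix of [1].

- **Variance.** In the bound on $\mathbf R_{2.a}$, the coupling constant $q$ is replaced by an upper bound inside a negative term. That term is later used to cancel the sampling variance. Separately, the momentum is expanded with exponent $\tau-j+1$ instead of $\tau-j$, which produces the factor $\beta_1^2$.
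- **Condition number.** The quantity $\|\nabla F\odot\sqrt\vartheta\|^2$ is replaced by $G_\vartheta\|\nabla F\|^2$ where a lower bound is needed. The available lower bound is $\|\nabla F\|^2/G$. In the preconditioned norm, no factor $\kappa$ is lost; see (7).
- **Step size.** Squared norms weighted by $\vartheta$ and by $\sqrt\vartheta$ are merged, which drops a factor $G_\vartheta$ from the condition on $\gamma$.

The proof below is shorter for three reasons. Fixed weights replace the recursion for the momentum error. The drift is bounded directly from the assumed gradient bounds, so no coupled recursion arises. Finally, the preconditioner error is removed by the Lipschitz continuity of $F$, so it never enters the quadratic term of the descent inequality.

## 6 Conclusions

A round of FedLADA is a biased, preconditioned stochastic gradient step, up to a summable error. This gives a short proof of a corrected form of the theorem of [1] and a counterexample to its printed form. The leading rate is $\sqrt{V/T}$. Local steps reduce the gradient noise in $V$ and leave the client sampling noise unchanged. We do not claim that the lower-order terms, or the power of $\kappa$ in each individual term, are optimal.

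## Appendix A: Proofs

### A.1 Preliminary lemmas

The weights $w_\tau=(1-\beta_1^{K+1-\tau})/(\rho K)$, for $1\le\tau\le K$, are positive and sum to $1$. Write

$$
\operatorname{Avg}(y_{i,\tau})=\frac1S\sum_{i\in\mathcal S^t}\sum_{\tau=1}^Kw_\tau y_{i,\tau}.
$$

Since $m_{i,\tau}^t=(1-\beta_1)\sum_{j=1}^\tau\beta_1^{\tau-j}g_{i,j}^t$, exchanging sums gives

$$
\frac1{SK}\sum_{i,\tau}m_{i,\tau}^t=\rho\operatorname{Avg}(g_{i,\tau}^t)=\rho\big(\nabla F(z^t)+b^t+s^t+n^t\big),
$$

where the bias, the sampling noise and the gradient noise are

$$
\begin{aligned}
b^t&=\operatorname{Avg}\big(\nabla F_i(x_{i,\tau-1}^t)-\nabla F_i(z^t)\big),\\
s^t&=\operatorname{Avg}\big(\nabla F_i(z^t)-\nabla F(z^t)\big),\\
n^t&=\operatorname{Avg}\big(g_{i,\tau}^t-\nabla F_i(x_{i,\tau-1}^t)\big).
\end{aligned}
$$

Put $\xi^t=s^t+n^t$ and $P^t=\operatorname{diag}(\epsilon/\sqrt{v^t})$. Freezing the preconditioner at the start of the round gives the exact identity

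$$
u^t=\frac\rho\epsilon P^t\big(\nabla F(z^t)+b^t+\xi^t\big)-e^t,\qquad e^t=\frac1{SK}\sum_{i,\tau}m_{i,\tau}^t\odot\Big(\frac1{\sqrt{v^t}}-\vartheta_{i,\tau}^t\Big). \tag{5}
$$

**Lemma A.1.** *On every sample path, $\kappa^{-1}I\preceq P^t\preceq I$, $\ \sum_t|e^t|\le(\kappa-1)\mathbf 1$, and $\|b^t\|\le\sqrt d\,\kappa LD$.*

*Proof.* By induction, $|m_{i,\tau}^t|\le G$ and $\epsilon^2\le v^t\le\hat v_{i,\tau}^t\le\hat v_{i,K}^t\le G^2$. This gives the first claim. Together with the convexity of $v\mapsto v^{-1/2}$, it also gives

$$
|e^t|\le G\Big(\frac1{\sqrt{v^t}}-\frac1S\sum_{i\in\mathcal S^t}\frac1{\sqrt{\hat v_{i,K}^t}}\Big)\le G\Big(\frac1{\sqrt{v^t}}-\frac1{\sqrt{v^{t+1}}}\Big).
$$

The sum over $t$ telescopes to at most $G(1/\epsilon-1/G)=\kappa-1$.

For the last claim, the local update gives

$$
x_{i,\tau-1}^t-z^t=\gamma\lambda g_a^t-\eta_l\sum_{k=1}^{\tau-1}\big(\alpha\,m_{i,k}^t\odot\vartheta_{i,k}^t+(1-\alpha)g_a^t\big). \tag{6}
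$$

We have $|m_{i,k}^t\odot\vartheta_{i,k}^t|\le\kappa$, and hence $|g_a^t|\le\kappa$ by (1). So every coordinate of (6) is at most $\kappa D$ in absolute value. Smoothness gives the bound on $b^t$. ∎

Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. These rounds determine $z^t$ and $P^t$.

**Lemma A.2.** *We have $\mathbb E_tn^t=\mathbb E_t\xi^t=0$, $\ \mathbb E_t\|n^t\|^2\le\sigma_l^2/(\rho SK)$, and $\mathbb E_t\|\xi^t\|^2\le V/\rho$.*

*Proof.* Given the past and $\mathcal S^t$, the summands of $n^t$ are martingale differences when ordered by $\tau$ and then by $i$. So $n^t$ has mean zero and is uncorrelated with $s^t$. Since $w_\tau\le1/(\rho K)$,

$$
\mathbb E_t\|n^t\|^2\le\frac{\sigma_l^2}S\sum_\tau w_\tau^2\le\frac{\sigma_l^2}{\rho SK}.
$$

The vectors $\delta_i=\nabla F_i(z^t)-\nabla F(z^t)$ sum to zero. Hence $\mathbb E_ts^t=0$ and $\sum_{i\ne j}\langle\delta_i,\delta_j\rangle=-\sum_i\|\delta_i\|^2$. Expanding the square,

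$$
\mathbb E_t\|s^t\|^2=\frac1{S^2}\Big(\frac Sm-\frac{S(S-1)}{m(m-1)}\Big)\sum_{i=1}^m\|\delta_i\|^2\le\frac{m-S}{m-1}\cdot\frac{\sigma_g^2}S.
$$

Add the two bounds and use $\rho\le1$. ∎

### A.2 Proof of Theorem 3.5

#### A.2.1 Descent and part (a)

Put $h=\rho\gamma/\epsilon$, so that $Lh\le1/2$. Fix $t$ and drop it from $P,b,\xi,e$. Write $\nabla=\nabla F(z^t)$, $\langle x,y\rangle_P=\langle x,Py\rangle$ and $\|x\|_P^2=\langle x,x\rangle_P$. By (1) and (5),

$$
\begin{aligned}
F(z^{t+1})&\le F\big(z^t-hP(\nabla+b+\xi)\big)+\gamma G\|e\|_1\\
&\le F(z^t)-h\langle\nabla,\nabla+b+\xi\rangle_P+Lh^2\big(\|\nabla+b\|_P^2+\|\xi\|^2\big)+\gamma G\|e\|_1\\
&\le F(z^t)-\frac h2\|\nabla\|_P^2+\frac h2\|b\|^2-h\langle\nabla,\xi\rangle_P+Lh^2\|\xi\|^2+\gamma G\|e\|_1 .
\end{aligned}
$$

The first line uses $\|\nabla F\|_\infty\le G$. The second uses smoothness and $P^2\preceq P\preceq I$. The third uses $Lh\le1/2$ and

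$$
2\langle\nabla,\nabla+b\rangle_P=\|\nabla\|_P^2+\|\nabla+b\|_P^2-\|b\|_P^2.
$$

The term $\langle\nabla,\xi\rangle_P$ has mean zero. Take expectations, sum over $t<T$, and divide by $hT/2$. With $B=\frac1T\sum_{t<T}\mathbb E\|b^t\|^2$, the two lemmas give

$$
\frac{\mathcal G_T}\kappa\le\frac1T\sum_{t<T}\mathbb E\|\nabla F(z^t)\|_{P^t}^2\le\frac{2\epsilon\Delta}{\rho\gamma T}+\frac{2\gamma LV}\epsilon+\frac{2dG(G-\epsilon)}{\rho T}+B. \tag{7}
$$

Lemma A.1 gives $B\le d\kappa^2L^2D^2$, which proves (a). ∎

#### A.2.2 The published constants and part (b)

It remains to bound $B$ by the terms of $R$. Put

$$
W=\frac{\alpha L^2K^2\eta_l^2\sigma^2}{\epsilon^2},\qquad c=2L^2\big(\gamma^2\lambda^2+(1-\alpha)K^2\eta_l^2\big).
$$

*A lower bound on $R$.* Summing the geometric series in $\rho$ gives $2C\le\rho\le1$. From $1+1/a\ge K$ and $C>0$,

$$
\frac{1+a-\beta_1}{(1+a)(1-\beta_1)}=1+\frac{a\beta_1}{(1+a)(1-\beta_1)}\le1+\frac{\beta_1}{K(1-\beta_1)}<2.
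$$

Hence $C_3\ge12\alpha K^2/\epsilon^2$. Also $C_2\ge(1-\alpha)K^2$, because $\epsilon\le1$. Therefore

$$
R\ge\frac{2\epsilon\Delta}{\rho\gamma T}+\frac{dG^2\kappa^2}{\rho T}+24W+cG_c. \tag{8}
$$

If $c\ge\epsilon^2/4$, then $R\ge cG_c\ge\sigma_u^2\ge\mathcal G_T$ and we are done. This includes the case $\alpha\le1/2$, $\gamma>\epsilon/(2L)$. We may therefore assume that $c<\epsilon^2/4$ and that (7) holds.

*An upper bound on $B$.* Given the past and $\mathcal S^t$, each stochastic gradient has second moment at most $\sigma_l^2+(\sigma_g+\sigma_u)^2\le2\sigma^2$. By convexity, so does each $m_{i,k}^t$. Squaring (6) and using convexity gives

$$
\|x_{i,\tau-1}^t-z^t\|^2\le2\gamma^2\lambda^2\|g_a^t\|^2+2K\eta_l^2\sum_{k=1}^K\Big(\frac\alpha{\epsilon^2}\|m_{i,k}^t\|^2+(1-\alpha)\|g_a^t\|^2\Big).
$$

Smoothness and Jensen's inequality now give $\mathbb E\|b^t\|^2\le4W+c\,\mathbb E\|g_a^t\|^2$.

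By (1), $g_a^t=\sum_{r<t}\pi_{t-r}u^r$ with $\pi_k=\alpha(1-\alpha)^{k-1}$. These weights satisfy $\sum_k\pi_k\le1$ and $\sum_k\pi_k^2\le\alpha$. By (5),

$$
u^r=\frac\rho\epsilon P^r\operatorname{Avg}\big(\nabla F_i(x_{i,\tau-1}^r)\big)+\frac\rho\epsilon P^rn^r-e^r.
$$

The first term has norm at most $(\sigma_g+\sigma_u)/\epsilon$, and the second is a martingale difference in $r$. Using $\|x+y+z\|^2\le2\|x\|^2+4\|y\|^2+4\|z\|^2$ and Lemma A.2,

$$
\mathbb E\|g_a^t\|^2\le\frac{2(\sigma_g+\sigma_u)^2}{\epsilon^2}+\frac{4\alpha\sigma_l^2}{\epsilon^2SK}+4\sum_{r<t}\pi_{t-r}\mathbb E\|e^r\|^2.
$$

The first term is at most $G_c$, and $\sum_r\|e^r\|^2\le d(\kappa-1)^2$ by Lemma A.1. Averaging over $t$,

$$
\begin{aligned}
B&\le4W+cG_c+\frac{4c\alpha\sigma_l^2}{\epsilon^2SK}+\frac{4cd(\kappa-1)^2}T\\
&\le12W+cG_c+\frac{3\gamma LV}\epsilon+\frac{dG(G-\epsilon)}{\rho T}.
\end{aligned}
$$

For the last term we used $4c<\epsilon^2$. For the third, expanding $c$ bounds it by $8W+8(\alpha\lambda)(L\gamma\lambda/\epsilon)(\gamma LV/\epsilon)$, where $\alpha\lambda\le1$ and $L\gamma\lambda/\epsilon<1/\sqrt8$.

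Insert this bound in (7). Since $3G(G-\epsilon)\le3G^2(\kappa-1)\le G^2\kappa^2$, comparison with (8) gives $\mathcal G_T/\kappa\le R+5\gamma LV/\epsilon$. ∎

### A.3 Proof of Proposition 4.1

Here $\kappa=1$, so Lemma A.1 gives $P^t=1$, $e^t=0$ and $|b^t|\le D\le1/4$. The noise $\xi^t$ depends only on the client set and the signs drawn in round $t$. So the $\xi^t$ are independent and centered, with $|\xi^t|\le\sigma_g+\sigma_l\le1/4$. The computation in Lemma A.2, together with $\sum_\tau w_\tau^2\ge1/K$, gives

$$
\mathbb E(\xi^t)^2=\frac{\sigma_l^2}S\sum_\tau w_\tau^2+\frac{m-S}{m-1}\cdot\frac{\sigma_g^2}S\ge V.
$$

Put $h=\rho\gamma\le1/2$. If $|z^t|\le1/2$, then $F'(z^t)=z^t$, and (1) and (5) give

$$
z^{t+1}=(1-h)z^t-h(b^t+\xi^t).
$$

This again lies in $[-1/2,1/2]$, so the recursion holds for all $t$.

Define $y^0=1/2$ and $y^{t+1}=(1-h)y^t-h\xi^t$. Then $|z^t-y^t|\le D$ by induction, and

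$$
\mathbb E(y^t)^2\ge\frac{(1-h)^{2t}}4+\big(1-(1-h)^{2t}\big)\frac{hV}{2-h}.
$$

Average over $t<T$ and apply the triangle inequality in $L^2$ to obtain (3).

For (4), note that $\omega=\dfrac{1-(1-h)^{2T}}{hT(2-h)}$. There are two cases.

- If $hT\ge2$, then $0.49/(hT)\le\omega\le1/2$. The radicand in (3) is at least $\frac{0.49}{4hT}+\frac{hV}4\ge0.35\sqrt{V/T}$.
- If $hT<2$, then $1-h\ge4^{-h}$ gives $\omega\ge4^{-4}$. The radicand is at least $4^{-5}$.

For large $T$, the radicand is thus at least $\frac13\sqrt{V/T}$ in both cases. Since $D=o(T^{-1/4})$, inequality (4) follows. ∎
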